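\documentclass[a4paper]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,mathtools,enumerate}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{proposition}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathcal P_2(\R^d)}
\newcommand{\F}{\mathscr F}
\newcommand{\G}{\mathscr G}
\newcommand{\J}{\mathscr J}
\newcommand{\T}{\mathscr T}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\AP}{AP}
\DeclareMathOperator{\law}{law}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator*{\argmin}{argmin}

\title{Cyclic Proximal Point Algorithms in Wasserstein Spaces without Common Minimizers}
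\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the long-time behavior of the cyclic proximal point algorithm with fixed step sizes for $N$ functionals on the Wasserstein space over $\R^d$ that are convex along generalized geodesics. B\"erd\"ellima and Steidl proved narrow convergence when the functionals have a common minimizer. We remove this assumption and show that every bounded orbit is narrowly asymptotic to a unique almost periodic orbit. The limit is a cycle if $N\le2$, if one functional is a relative entropy, or if a spectral condition holds which covers the case of a common minimizer. For $N\ge3$ and $d\ge2$ it need not be a cycle, in contrast to Hilbert spaces. Mixing each sweep with its input restores convergence in all cases. This follows from a Krasnoselskii--Mann theorem for arbitrary nonexpansive mappings of the Wasserstein space.
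\end{abstract}

\section{Introduction}
The cyclic proximal point algorithm applies the proximal mappings of $N$ convex functionals in turn. In a Hilbert space and with fixed step sizes, every bounded orbit converges weakly to a cycle, that is, to an $N$-periodic orbit. No common minimizer is needed \cite{GPR,BR,BBR,BC11}. In Hadamard spaces this remains true for two mappings \cite{Banert,ALN}, but it fails for three \cite{LP}.

In the Wasserstein space $\PP$, B\"erd\"ellima and Steidl \cite[Theorem 6.1]{BS} proved narrow convergence for fixed step sizes under the assumption that the functionals have a common minimizer. Their calculus of quasi $\alpha$-firmly nonexpansive mappings depends on this assumption. To dispense with it, they required Lipschitz functionals and vanishing step sizes \cite[Theorem 6.2]{BS}. Very recently, Cherf, Coudreuse, Farinelli, Di Marino, Naldi and Santambrogio \cite{Cherf} showed that Wasserstein proximal mappings are nonexpansive; see \cite{CSS,DFN} for earlier special cases. By the Opial theorem of Naldi and Savar\'e \cite{NS}, bounded orbits therefore converge if the composition of the proximal mappings is asymptotically regular. These works do not decide whether it is.

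In this paper, we treat fixed step sizes with neither a common minimizer nor a Lipschitz condition. Our main result, Theorem \ref{th:main}, says that every bounded orbit is asymptotic, in $W_p$ for all $p<2$, to a unique almost periodic orbit. This limit is obtained by letting particles travel around a cycle along optimal plans, each carrying a displacement that never changes. The only obstruction to convergence is that the particles may come back rearranged.

From this we deduce convergence to a cycle in several situations (Theorem \ref{th:conv}). It holds if the rearrangement has no eigenvalue other than $1$. A common minimizer gives the trivial rearrangement, so that \cite[Theorem 6.1]{BS} is a special case. It also holds if $N\le2$, or if a single functional is a relative entropy with log-concave reference density, the others being arbitrary. On the other hand, for all $N\ge3$ and $d\ge2$ one sweep of the algorithm can rotate a flat disc of measures by any prescribed angle, even if all steps are projections (Theorem \ref{th:ex}). Thus asymptotic regularity fails in general, and almost periodicity cannot be replaced by periodicity. Finally, if each sweep is mixed with an arbitrarily small portion of its input, then convergence holds whenever a cycle exists (Corollary \ref{c:relaxed}). We make no claims about vanishing step sizes or about convergence in $W_2$.

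Notation and known facts are collected in Section \ref{sec:prelim}, and Section \ref{sec:prox} introduces the proximal mappings. In Section \ref{sec:firm}, we add a remainder term to the estimate of \cite{Cherf} and analyze the cases of equality and near equality. Section \ref{sec:fix} deals with general nonexpansive mappings. The cyclic algorithm is the subject of Section \ref{sec:cppa}.

\section{Preliminaries}\label{sec:prelim}
Our reference for Wasserstein spaces is \cite{AGS}. Let $\PP$ be the set of Borel probability measures $\mu$ on $\R^d$ with $m(\mu)\coloneqq\int|x|^2\,d\mu<\infty$. We describe transport plans by random vectors. We write $X\sim\mu$ if $\law(X)=\mu$, and put $\langle X,Y\rangle\coloneqq\mathbb E[X\cdot Y]$ and $\|X\|^2\coloneqq\langle X,X\rangle$. Then
\[
W_2(\mu,\nu)=\min\{\|X-Y\|: X\sim\mu,\ Y\sim\nu\},
\]
and a pair $(X,Y)$ attaining the minimum is called \emph{optimal}. Probability spaces are enlarged without comment when the gluing lemma is used. Mixing plans shows that $W_2^2$ is jointly convex with respect to mixtures $(1-\lambda)\mu+\lambda\mu'$.

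We write $\mu_l\to\mu$ for convergence in $W_2$. Boundedness, compactness and lower semicontinuity (lsc) refer to $W_2$. A set with uniformly integrable second moments is relatively compact \cite[Proposition 7.1.5]{AGS}. We write $\mu_l\wto\mu$ if $(\mu_l)$ is bounded and converges narrowly to $\mu$. This implies $W_p(\mu_l,\mu)\to0$ for $1\le p<2$. Every bounded sequence has a subsequence converging in this sense. Along such sequences $W_2$ is jointly lower semicontinuous, and narrow limits of optimal plans are optimal \cite[Proposition 2.9]{NS}.

The next lemma is a form of the computation behind the Opial property in \cite{NS}.

\begin{lemma}\label{l:split}
\begin{enumerate}[(i)]
\item If $(X_l,Y_l)$ converges in law to $(X,Y)$, $\|X_l\|\to\|X\|<\infty$ and $\sup_l\|Y_l\|<\infty$, then $\langle X_l,Y_l\rangle\to\langle X,Y\rangle$.
\item If $\nu_l\to\nu$ and $\mu_l\wto\mu$, then $W_2^2(\mu_l,\nu_l)-m(\mu_l)\to W_2^2(\mu,\nu)-m(\mu)$.
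\end{enumerate}
\end{lemma}

\begin{proof}
In (i) the variables $|X_l|^2$ are uniformly integrable. By the Cauchy--Schwarz inequality so are the $X_l\cdot Y_l$, which proves the claim. For (ii), take optimal pairs with $X_l\sim\nu_l$ and $Y_l\sim\mu_l$. Every subsequence has a further subsequence converging in law to an optimal pair. Now apply (i) to $W_2^2(\mu_l,\nu_l)-m(\mu_l)=\|X_l\|^2-2\langle X_l,Y_l\rangle$.
\end{proof}

Let $\F:\PP\to(-\infty,+\infty]$ have domain $D(\F)=\{\F<\infty\}$. It is \emph{convex along generalized geodesics} if for all $\mu\in\PP$ and $\sigma_0,\sigma_1\in D(\F)$ there are $B\sim\mu$, $A\sim\sigma_0$, $C\sim\sigma_1$ such that $(B,A)$ and $(B,C)$ are optimal and
\begin{equation}\label{eq:convex}
\F\big(\law((1-t)A+tC)\big)\le(1-t)\F(\sigma_0)+t\F(\sigma_1)\quad\text{for all }t\in[0,1].
\end{equation}
As in \cite{DNV}, the base $\mu$ is arbitrary. The definition in \cite{AGS,BS} mentions only bases in $D(\F)$. However, the cyclic algorithm, and its analysis in \cite{BS}, use the output of one proximal mapping as a base for the next functional, so we read the hypothesis in the above sense throughout.

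We call $\F$ \emph{admissible} if it is proper, lsc and convex along generalized geodesics. It is \emph{totally convex} \cite{CSS} if \eqref{eq:convex} holds for all pairs $A\sim\sigma_0$, $C\sim\sigma_1$. Potential and interaction energies with convex integrands are totally convex. The entropy, given by $\Ent(u\,dx)=\int u\log u\,dx$ and by $+\infty$ on measures without density, is admissible but not totally convex.

\begin{thm}[{\cite[Theorem 4.2]{NS}}]\label{th:lsc}
If $\F$ is admissible and $\mu_l\wto\mu$, then $\F(\mu)\le\liminf_l\F(\mu_l)$.
\end{thm}

Coercivity in the sense of \cite{AGS} is automatic. Indeed, if $\sigma\in D(\F)$, then $\F\ge\F(\sigma)-1$ on a closed ball of some radius $r>0$ around $\sigma$, and convexity along geodesics gives
\begin{equation}\label{eq:lower}
\F(\mu)\ge\F(\sigma)-1-W_2(\mu,\sigma)/r\quad\text{for all }\mu\in\PP.
\end{equation}

\section{Proximal mappings}\label{sec:prox}
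In this section and the next, $\F$ is admissible and $\tau>0$. We set
\[
\Phi_\mu(\sigma)\coloneqq2\tau\F(\sigma)+W_2^2(\mu,\sigma),\qquad \J\mu\coloneqq\argmin_{\sigma\in\PP}\Phi_\mu(\sigma).
\]
The following lemma is known, see \cite[Theorem 4.1.2]{AGS} and \cite[Proposition 3.1]{Cherf}, where its present form is attributed to Craig.

\begin{lemma}\label{l:evi}
The minimizer $\J\mu$ exists and is unique. For $B\sim\mu$ and $\sigma\in D(\F)$ there are $A\sim\J\mu$ and $C\sim\sigma$ such that $(B,A)$ and $(B,C)$ are optimal and
\begin{equation}\label{eq:evi}
W_2^2(\J\mu,\sigma)\le\|C-A\|^2\le\Phi_\mu(\sigma)-\Phi_\mu(\J\mu).
\end{equation}
\end{lemma}

\begin{proof}
For the triple in \eqref{eq:convex} we have
\[
\Phi_\mu\big(\law((1-t)A+tC)\big)\le(1-t)\Phi_\mu(\sigma_0)+t\Phi_\mu(\sigma_1)-t(1-t)\|C-A\|^2.
\]
By \eqref{eq:lower}, $\Phi_\mu$ is bounded below. With $t=1/2$ we see that all minimizing sequences are Cauchy, which gives existence and uniqueness. For \eqref{eq:evi}, take $\sigma_0=\J\mu$ and $\sigma_1=\sigma$, bound the left-hand side from below by $\Phi_\mu(\J\mu)$, divide by $t$ and let $t\to0$.
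\end{proof}

In particular, $\Fix\J=\argmin\F$. In the presence of an entropy term we need some information on supports.

\begin{lemma}\label{l:support}
Let $\F=\G+c\Ent$, where $c>0$ and $\G:\PP\to(-\infty,+\infty]$ is totally convex. Then $\rho=\J\mu$ has a density $u$, and $P\coloneqq\{u>0\}$ coincides up to a Lebesgue null set with an open convex set.
\end{lemma}

\begin{proof}
The entropy of $\rho$ is finite, so $u$ exists. Let $Z,\tilde Z\sim\rho$ be independent and let $\sigma=\law((Z+\tilde Z)/2)$. By Jensen's inequality, $\Ent(\sigma)\le\Ent(\rho)+d\log2$. The mixture $\rho_\varepsilon=(1-\varepsilon)\rho+\varepsilon\sigma$ is the law of $(Z+Z')/2$, where an independent coin sets $Z'=\tilde Z$ with probability $\varepsilon$ and $Z'=Z$ otherwise. As $Z'\sim\rho$, total convexity gives $\G(\rho_\varepsilon)\le\G(\rho)$. Further, $W_2^2(\mu,\rho_\varepsilon)\le W_2^2(\mu,\rho)+O(\varepsilon)$. Using the convexity of $s\log s$ on $P$ and computing directly outside $P$, we get
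\[
\Ent(\rho_\varepsilon)\le(1-\varepsilon)\Ent(\rho)+\varepsilon\Ent(\sigma)+\sigma(\R^d\setminus P)\,\varepsilon\log\varepsilon.
\]
Since $\rho$ minimizes $\Phi_\mu$, it follows that $\sigma(\R^d\setminus P)=0$.

The density of $\sigma$ is positive exactly on $O\coloneqq\{x:(1_P*1_P)(2x)>0\}$. Hence $O\setminus P$ is a null set. The set $O$ is open, because $1_P*1_P$ is an increasing limit of continuous functions. If $x,y$ are density points of $P$, then $x$ is a density point of both $P$ and $x+y-P$, so that $(x+y)/2\in O$. Taking $x=y$ shows that $P\setminus O$ is null. Finally, every point of $O$ is a density point of $P$. Thus $O$ is open and midpoint convex, hence convex.
\end{proof}

\section{Firm nonexpansiveness of proximal mappings}\label{sec:firm}
If a firmly nonexpansive operator on a Hilbert space almost preserves the distance between two points, then it almost preserves their difference \cite{BR}. We prove a counterpart for $\J$ in which neither point has to be fixed. The nonexpansiveness of $\J$, and the idea of differentiating the right-hand side of \eqref{eq:evi} with respect to $\mu$, are due to \cite{Cherf}. What we add is the estimate \eqref{eq:firm}.

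\begin{proposition}\label{p:firm}
Let $X\sim\nu$ and $X+\xi\sim\mu$, where $\mu,\nu\in\PP$. Then
\[
\Delta\coloneqq\|\xi\|^2-W_2^2(\J\mu,\J\nu)\ge0,
\]
so that $\J$ is nonexpansive. Moreover, for every $t\in(0,1)$ there are $s\in(0,t)$, $A\sim\J(\law(X+s\xi))$ and $C\sim\J\mu$ such that $(X+s\xi,A)$ is optimal and
\begin{equation}\label{eq:firm}
\|C-A-(1-s)\xi\|^2\le\Delta/t.
\end{equation}
\end{proposition}

\begin{proof}
For $s\in\R$ put $\nu_s=\law(X+s\xi)$ and
\[
a(s)=\Phi_{\nu_s}(\J\mu),\qquad b(s)=\min\Phi_{\nu_s},\qquad h=a-b\ge0.
\]
Then $h(1)=0$, and $h(0)\ge W_2^2(\J\mu,\J\nu)$ by \eqref{eq:evi}. Both $a(s)$ and $b(s)$ are infima of $2\tau\F(\law Z)+\|X+s\xi-Z\|^2$ over families of joint laws of $(X,\xi,Z)$ that do not depend on $s$. After subtracting $s^2\|\xi\|^2$ they are finite concave functions. Hence $a$ and $b$ are locally Lipschitz.

Let both be differentiable at $s\in(0,1)$. Take $A,C$ from Lemma \ref{l:evi} with $B=X+s\xi$ and $\sigma=\J\mu$, glued to $(X,\xi)$ along $B$. The infima defining $a(s)$ and $b(s)$ are attained at $Z=C$ and $Z=A$, respectively. The corresponding quadratic functions touch $a$ and $b$ from above at $s$, so $a'(s)=2\langle\xi,B-C\rangle$ and $b'(s)=2\langle\xi,B-A\rangle$. Therefore
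\begin{equation}\label{eq:h}
h'(s)=-2\langle\xi,C-A\rangle,\qquad\|C-A\|^2\le h(s).
\end{equation}
In particular, $|h'|\le2\|\xi\|\sqrt h$ almost everywhere on $(0,1)$. Since $h(1)=0$, this gives $h(s)=o(1-s)$ as $s\uparrow1$. Consequently, the function
\[
g(s)\coloneqq(1-s)\|\xi\|^2-\frac{h(s)}{1-s},\qquad s\in[0,1),
\]
is locally Lipschitz, tends to $0$ as $s\uparrow1$ and satisfies $g(0)\le\Delta$. By \eqref{eq:h}, for almost every $s$,
\[
-g'(s)=\|\xi\|^2+\frac{h'(s)}{1-s}+\frac{h(s)}{(1-s)^2}\ge\Big\|\xi-\frac{C-A}{1-s}\Big\|^2.
\]
Thus $g$ is nonincreasing and nonnegative. We conclude that $\Delta\ge0$ and $\int_0^t(-g')\,ds\le\Delta$. Hence $-g'(s)\le\Delta/t$ on a subset of $(0,t)$ of positive measure, and \eqref{eq:firm} follows.
\end{proof}

Bounded sequences converge only narrowly along subsequences, and second moment may be lost in the limit. The next result shows that near equality the same amount is lost before and after the proximal step. This allows us to pass to the limit.

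\begin{proposition}\label{p:rigid}
\begin{enumerate}[(i)]
\item Let $\nu_l\to\nu$, $\mu_l\wto\mu$ and $W_2(\mu_l,\nu_l)-W_2(\J\mu_l,\J\nu_l)\to0$. Then $\J\mu_l\wto\J\mu$ and $W_2(\J\mu,\J\nu)=W_2(\mu,\nu)$.
\item Let $X\sim\nu$, $X+\xi\sim\mu$ and $W_2(\J\mu,\J\nu)=W_2(\mu,\nu)=\|\xi\|$. Then there is $X'$ with
\begin{equation}\label{eq:par}
X'\sim\J\nu,\qquad X'+\xi\sim\J\mu,\qquad (X,X')\text{ optimal}.
\end{equation}
Moreover, $W_2(\mu,\J\mu)=W_2(\nu,\J\nu)$, and every $X'$ with \eqref{eq:par} satisfies
\begin{equation}\label{eq:values}
\tau\F(\J\mu)-\tau\F(\J\nu)=\langle X-X',\xi\rangle.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Take optimal pairs $(X_l,X_l+\xi_l)$ with laws $\nu_l,\mu_l$. The norms $\|\xi_l\|$ are bounded, and the numbers $\Delta_l$ from Proposition \ref{p:firm} tend to zero. Choose $t_l\to0$ with $\Delta_l/t_l\to0$, and let $s_l,A_l,C_l$ be given by that proposition. Since $\law(X_l+s_l\xi_l)\to\nu$ and $\J$ is nonexpansive, we have
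\[
\law(A_l)\to\J\nu,\qquad\|X_l-A_l\|\to W_2(\nu,\J\nu),\qquad\|C_l-A_l-\xi_l\|\to0.
\]
Any subsequence has a further subsequence along which $(X_l,\xi_l,A_l)$ converges in law to some $(X,\xi,X')$. Then $X\sim\nu$, $X+\xi\sim\mu$, $X'\sim\J\nu$, and $(X,X')$ is optimal by Fatou's lemma. Moreover, $\J\mu_l\wto\rho\coloneqq\law(X'+\xi)$. By Lemma \ref{l:split}(i),
\begin{align*}
m(\J\mu_l)-m(\mu_l)&=\|A_l+\xi_l\|^2-\|X_l+\xi_l\|^2+o(1)\\
&=\|A_l\|^2-\|X_l\|^2+2\langle A_l,\xi_l\rangle-2\langle X_l,\xi_l\rangle+o(1)\to m(\rho)-m(\mu).
\end{align*}
Together with Lemma \ref{l:split}(ii), this yields
\begin{equation}\label{eq:cancel}
W_2^2(\J\mu_l,\sigma_l')-W_2^2(\mu_l,\sigma_l)\to W_2^2(\rho,\sigma')-W_2^2(\mu,\sigma)
\end{equation}
whenever $\sigma_l\to\sigma$ and $\sigma_l'\to\sigma'$. The choice $\sigma_l=\nu_l$, $\sigma_l'=\J\nu_l$ gives $W_2(\rho,\J\nu)=W_2(\mu,\nu)$. It remains to identify $\rho$. By \eqref{eq:evi},
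\[
\Phi_{\mu_l}(\J\mu_l)+W_2^2(\J\mu_l,\J\mu)-W_2^2(\mu_l,\J\mu)\le2\tau\F(\J\mu).
\]
We apply Theorem \ref{th:lsc} and the lower semicontinuity of $W_2$ to the first term, and \eqref{eq:cancel} to the other two. This gives $\Phi_\mu(\rho)+W_2^2(\rho,\J\mu)\le\Phi_\mu(\J\mu)$, so $\rho=\J\mu$. As the limit does not depend on the subsequence, (i) follows.

(ii) The above construction, applied to the constant sequence $(X_l,\xi_l)=(X,\xi)$, provides $X'$. Put $V=X-X'$. Then $W_2(\mu,\J\mu)\le\|V\|=W_2(\nu,\J\nu)$, and equality holds because the hypothesis is symmetric in $\mu$ and $\nu$. Let $\delta$ be the left-hand side of \eqref{eq:values}. Inequality \eqref{eq:evi} at $\nu$ with $\sigma=\J\mu$, and at $\mu$ with $\sigma=\J\nu$, gives
\[
\|\xi\|^2\le2\delta+\|V-\xi\|^2-\|V\|^2,\qquad\|\xi\|^2\le-2\delta+\|V+\xi\|^2-\|V\|^2.
\]
These say that $\delta\ge\langle V,\xi\rangle$ and $\delta\le\langle V,\xi\rangle$.
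\end{proof}

With an entropy term, equality occurs only for translations.

\begin{corollary}\label{c:entropy}
Let $\F$ be as in Lemma \ref{l:support}. Then, in Proposition \ref{p:rigid}(ii), the vector $\xi$ is almost surely constant.
\end{corollary}

\begin{proof}
The pair $(X',X'+\xi)$ is optimal, so $\rho_t=\law(X'+t\xi)$ is the unique geodesic between the absolutely continuous measures $\J\nu$ and $\J\mu$. Both $\G$ and $\Ent$ are finite and convex along it. Put $\varphi(t)=\tau\F(\rho_t)$ and $V=X-X'$. From $\Phi_\nu(\rho_0)\le\Phi_\nu(\rho_t)$ we get
\[
2\varphi(0)+\|V\|^2\le2\varphi(t)+\|V-t\xi\|^2.
\]
Hence $\varphi'(0+)\ge\langle V,\xi\rangle=\varphi(1)-\varphi(0)$ by \eqref{eq:values}. The convex function $\varphi$ is therefore affine, and so is $t\mapsto\Ent(\rho_t)$.

By Brenier's theorem, $X'+\xi=\nabla\psi(X')$ with $\psi$ convex. McCann's change of variables formula \cite[Theorem 4.4]{McCann} gives
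\[
\Ent(\rho_t)=\Ent(\rho_0)-\int\log\det\big((1-t)I+t\nabla^2\psi\big)\,d\rho_0,
\]
where $\nabla^2\psi$ is the Hessian in the sense of Alexandrov. Since $\log\det$ is strictly concave, $\nabla^2\psi=I$ holds $\rho_0$-almost everywhere. By Lemma \ref{l:support}, it holds Lebesgue almost everywhere on an open convex set $O$ with $\rho_0(O)=1$. The singular part of the distributional Hessian of $\psi$ is positive semidefinite, so $\psi-|\cdot|^2/2$ is convex on $O$. For an independent copy $(\tilde X',\tilde\xi)$ of $(X',\xi)$, we obtain almost surely
\[
(\xi-\tilde\xi)\cdot(X'-\tilde X')\ge0.
\]
The same argument for the reversed geodesic gives $-(\xi-\tilde\xi)\cdot(X'+\xi-\tilde X'-\tilde\xi)\ge0$. Adding the two inequalities, we find $\xi=\tilde\xi$ almost surely.
\end{proof}

\section{Fixed point theory of nonexpansive mappings}\label{sec:fix}
Throughout this section, $\T:\PP\to\PP$ is an arbitrary nonexpansive mapping.

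\subsection{Almost periodic points}
Let $\AP(\T)$ be the union of all compact sets $K\subset\PP$ with $\T(K)=K$. It contains $\Fix\T$. The following facts are classical, compare \cite{DS}.

\begin{lemma}\label{l:ap}
The mapping $\T$ is a bijective isometry of $\AP(\T)$. For $\rho\in\AP(\T)$, the sequence $(\T^k\rho)_{k\in\mathbb Z}$ stays in a compact subset of $\AP(\T)$. It is almost periodic in Bochner's sense, that is, its shifts form a relatively compact set for the uniform metric. If $W_2(\T^{k+1}\rho,\T^k\rho)\to0$ as $k\to\infty$, then $\rho\in\Fix\T$.
\end{lemma}

\begin{proof}
A surjective nonexpansive self-mapping of a compact metric space is an isometry \cite[Theorem 1.6.15]{BBI}. Any two points of $\AP(\T)$ lie in a common compact set $K=\T(K)$, since such sets are closed under finite unions. This proves the first two claims. The others follow because $W_2(\T^{k+i}\rho,\T^{k+j}\rho)$ does not depend on $k$.
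\end{proof}

\subsection{A Krasnoselskii--Mann theorem}
We use Opial's theorem in the following form.

\begin{thm}[{\cite[Theorem 6.9]{NS}}]\label{th:NS}
Let $\mathscr S:\PP\to\PP$ be nonexpansive and asymptotically regular, that is, $W_2(\mathscr S^{k+1}\mu,\mathscr S^k\mu)\to0$ for all $\mu$. Then every bounded sequence $(\mathscr S^k\mu)_k$ converges narrowly to a fixed point of $\mathscr S$.
\end{thm}

In normed spaces, averaging a nonexpansive mapping with the identity enforces asymptotic regularity of bounded orbits \cite{Ishikawa}. We average by mixing measures. The metric $W_2$ is not convex under mixtures, so the classical theorem does not apply. We retain its idea of studying long blocks of steps of nearly equal length, and combine it with the fact that a part of a nearly optimal plan is nearly optimal. Unlike \cite[Corollary 5.4, Theorem 5.5]{BS}, which concern the unrelaxed iteration, the result needs no firmness or growth condition.

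\begin{thm}\label{th:KM}
Suppose that $(\T^k\mu)_{k\ge0}$ is bounded for some $\mu$. Then $\Fix\T\ne\emptyset$. For every $\lambda\in(0,1)$ and $\rho_0\in\PP$, the iterates
\[
\rho_{k+1}=(1-\lambda)\rho_k+\lambda\T\rho_k
\]
satisfy $\rho_k\wto\rho$ for some $\rho\in\Fix\T$.
\end{thm}

\begin{proof}
The mapping $\mathscr S=(1-\lambda)\Id+\lambda\T$ has the same fixed points as $\T$. It is nonexpansive by the joint convexity of $W_2^2$. The function $\Psi(\sigma)=\limsup_kW_2^2(\T^k\mu,\sigma)$ is finite, convex under mixtures, has bounded sublevel sets and satisfies $\Psi\circ\T\le\Psi$. Hence $\Psi(\rho_k)\le\Psi(\rho_0)$, and $D\coloneqq\sup_{j,k}W_2^2(\rho_j,\rho_k)$ is finite. The numbers $\delta_k=W_2^2(\rho_k,\rho_{k+1})$ decrease to some $\delta\ge0$. By Theorem \ref{th:NS}, it suffices to show $\delta=0$.

For a plan $\gamma$, let $c(\gamma)=\int|x-y|^2\,d\gamma$, and let $e(\gamma)\ge0$ be $c(\gamma)$ minus the squared distance of its marginals. Fix $k\ge0$ and $M\ge1$. Let $\gamma_0$ be an optimal plan from $\rho_k$ to $\rho_{k+1}$, and set
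\[
\gamma_{j+1}=(1-\lambda)\gamma_j+\lambda\gamma_j',
\]
where $\gamma_j'$ is an optimal plan from $\T\rho_{k+j}$ to $\T\rho_{k+j+1}$. By induction, $\gamma_j$ is a plan from $\rho_{k+j}$ to $\rho_{k+j+1}$ with $\delta\le c(\gamma_j)\le\delta_k$. In particular, $e(\gamma_M)\le\delta_k-\delta$.

Put $\bar\gamma=\frac1M\sum_{j=0}^{M-1}\gamma_j$ and $\kappa=(1-\lambda)^M$. Then $\gamma_M\ge\kappa\bar\gamma$ as measures. If $\gamma^*$ is an optimal plan with the marginals of $\bar\gamma$, then $\gamma_M-\kappa\bar\gamma+\kappa\gamma^*$ is a plan with the marginals of $\gamma_M$. Therefore $\kappa\,e(\bar\gamma)\le e(\gamma_M)$. The two marginals of $\bar\gamma$ differ only in the summands $\rho_k/M$ and $\rho_{k+M}/M$, so their squared distance is at most $D/M$. Altogether,
\[
\delta\le c(\bar\gamma)\le\frac DM+\frac{\delta_k-\delta}{(1-\lambda)^M}.
\]
Letting first $k\to\infty$ and then $M\to\infty$ gives $\delta=0$.
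\end{proof}

\section{Cyclic proximal point algorithm}\label{sec:cppa}
Let $\F_1,\dots,\F_N$ be admissible, let $\tau_1,\dots,\tau_N>0$, and let $\J_i$ be the proximal mapping of $\F_i$ with step size $\tau_i$. We extend these data $N$-periodically in the index. An \emph{orbit} is a sequence $(\mu_n)_{n\ge0}$ with
\[
\mu_n=\J_n\mu_{n-1},\qquad n\ge1.
\]
A \emph{cycle} is an $N$-periodic orbit. Cycles correspond to fixed points of the nonexpansive mapping $\T\coloneqq\J_N\circ\dots\circ\J_1$. In view of Lemma \ref{l:ap}, an orbit is called \emph{almost periodic} if it starts in $\AP(\T)$. An orbit \emph{converges to the cycle} $(\nu_n)$ if $\mu_{kN+i}\wto\nu_i$ as $k\to\infty$ for each $i$.

Cycles are approximate solutions of the problem of minimizing $\sum_i\F_i$. For a common step size $\tau$, summing \eqref{eq:evi} over one period gives
\[
\sum_{i=1}^N\F_i(\nu_i)+\frac1{2\tau}\sum_{i=1}^NW_2^2(\nu_{i-1},\nu_i)\le\inf_{\sigma\in\PP}\sum_{i=1}^N\F_i(\sigma).
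\]

\begin{thm}\label{th:main}
Either all orbits are unbounded, or a cycle exists and all orbits are bounded. In the second case, for every orbit $(\mu_n)$ there is exactly one almost periodic orbit $(\bar\mu_n)$ such that
\[
W_p(\mu_n,\bar\mu_n)\to0\quad\text{for all }1\le p<2.
\]
Moreover, for every cycle $(\nu_n)$ there are random vectors $\xi,X_0,X_1,\dots$ such that for all $n\ge0$
\begin{equation}\label{eq:rep}
X_n\sim\nu_n,\qquad X_n+\xi\sim\bar\mu_n,\qquad(X_n,X_{n+1})\text{ and }(X_n,X_n+\xi)\text{ are optimal}.
\end{equation}
\end{thm}

\begin{proof}
The distance between two orbits is nonincreasing in $n$, so the alternative follows from Theorem \ref{th:KM}. Let $(\nu_n)$ be a cycle and $(\mu_n)$ an orbit. Consider any sequence $k_l\to\infty$ with $\mu_{k_lN}\wto\sigma_0$, and let $(\sigma_n)$ be the orbit starting at $\sigma_0$.

\emph{Step 1: for every almost periodic orbit $(\rho_n)$ and all $n\ge0$,}
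\begin{equation}\label{eq:step1}
\mu_{k_lN+n}\wto\sigma_n\quad\text{and}\quad W_2(\sigma_n,\rho_n)=W_2(\sigma_0,\rho_0).
\end{equation}
By Lemma \ref{l:ap}, along a subsequence we have $\T^{-k_l}\rho_0\to\rho_0'\in\AP(\T)$. The orbit $(\rho_n')$ then satisfies $\rho'_{k_lN+n}\to\rho_n$ for each $n$. The sequence $W_2(\mu_j,\rho_j')$ is nonincreasing in $j$, so its consecutive differences tend to zero. Applying Proposition \ref{p:rigid}(i) successively to $\J_1,\J_2,\dots$, we get \eqref{eq:step1} along the subsequence. For $\rho_n=\nu_n$ no subsequence is needed, so the first assertion holds for the whole sequence $(k_l)$.

\emph{Step 2: the orbit $(\sigma_n)$ has a representation \eqref{eq:rep} and is almost periodic.}
Choose an optimal pair $(X_0,X_0+\xi)$ with laws $\nu_0,\sigma_0$. By Step 1, $W_2(\sigma_n,\nu_n)=\|\xi\|$ for all $n$. Proposition \ref{p:rigid}(ii) and successive gluing thus produce $X_1,X_2,\dots$ satisfying \eqref{eq:rep} with $\sigma_n$ in place of $\bar\mu_n$.

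All $X_{kN}$ have the same law, so the variables $|X_{kN}+\xi|^2$ are uniformly integrable. Hence $(\T^k\sigma_0)_{k\ge0}$ is relatively compact. Its set $K$ of $W_2$-cluster points is nonempty and compact, and $\T(K)=K$. In particular, $K\subset\AP(\T)$, and Step 1 gives
\[
\operatorname{dist}(\sigma_0,K)=\operatorname{dist}(\T^k\sigma_0,\T^k(K))=\operatorname{dist}(\T^k\sigma_0,K)\to0.
\]
Thus $\sigma_0\in K\subset\AP(\T)$.

\emph{Step 3: construction of $(\bar\mu_n)$.}
We use Opial's argument with moving reference points. For $\rho\in\AP(\T)$ the limit
\[
\ell(\rho)\coloneqq\lim_{k\to\infty}W_2^2(\mu_{kN},\T^k\rho)
\]
exists by monotonicity. By Step 2 we may pass to a subsequence of $(k_l)$ such that $\T^{-k_l}\sigma_0\to\bar\sigma\in\AP(\T)$ and $m(\mu_{k_lN})-m(\sigma_0)\to c\in\R$. Let $\rho\in\AP(\T)$, and let $\rho'$ be the limit of $\T^{k_l}\rho$ along a further subsequence. By Lemmas \ref{l:split}(ii) and \ref{l:ap},
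\[
\ell(\rho)=c+W_2^2(\sigma_0,\rho')=c+\lim_lW_2^2(\T^{-k_l}\sigma_0,\rho)=c+W_2^2(\bar\sigma,\rho).
\]
So $\bar\sigma$ is the unique minimizer of $\ell$ on $\AP(\T)$. In particular, it does not depend on $(k_l)$. We call it $\bar\mu_0$ and let $(\bar\mu_n)$ be its orbit.

Along the chosen subsequence, $W_2(\bar\mu_{k_lN},\sigma_0)=W_2(\bar\mu_0,\T^{-k_l}\sigma_0)\to0$, and hence $\bar\mu_{k_lN+i}\to\sigma_i$ for each $i$. With \eqref{eq:step1} we obtain $W_p(\mu_{k_lN+i},\bar\mu_{k_lN+i})\to0$ for $p<2$. Since $(\mu_n)$ is bounded, every sequence of indices tending to infinity has a subsequence of this kind. Therefore $W_p(\mu_n,\bar\mu_n)\to0$.

\emph{Step 4: uniqueness and representation.}
Let $(\rho_n)$ be almost periodic with $W_1(\mu_n,\rho_n)\to0$. Along a subsequence, $\T^k\rho_0$ and $\T^k\bar\mu_0$ converge in $W_2$, necessarily to the same limit. Their distance is constant, so $\rho_0=\bar\mu_0$. Finally, $W_2(\bar\mu_n,\nu_n)$ is nonincreasing, and it is constant along multiples of $N$ by Lemma \ref{l:ap}. It is therefore constant, and \eqref{eq:rep} follows as in Step 2.
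\end{proof}

\begin{remark}
A cycle exists as soon as one functional $\F_i$ is superlinear, meaning $\F_i(\mu)/W_2(\mu,\delta_0)\to\infty$ as $W_2(\mu,\delta_0)\to\infty$. This includes functionals with bounded domain. To see it, fix $\sigma\in D(\F_i)$. The other $N-1$ steps of a period increase the distance to $\sigma$ by at most $M=\sum_{j\ne i}W_2(\J_j\sigma,\sigma)$. Put $a=W_2(\mu,\sigma)$ and $b=W_2(\J_i\mu,\sigma)$. Superlinearity, \eqref{eq:lower} and \eqref{eq:evi} give $(b+M+1)^2\le a^2+C$ with $C\ge0$ independent of $\mu$. Hence $b+M\le\max\{a,C\}$, and all orbits are bounded.
\end{remark}

We turn to conditions under which the limit is a cycle. Suppose that for a cycle $(\nu_n)$ the optimal plan from $\nu_{i-1}$ to $\nu_i$ is unique and induced by a map $S_i$, for $i=1,\dots,N$. This holds, for instance, if the $\nu_i$ are absolutely continuous or if they all coincide. The map $S\coloneqq S_N\circ\dots\circ S_1$ preserves $\nu_0$, and we call it the \emph{holonomy} of the cycle. A number $\zeta\in\mathbb C$ is an \emph{eigenvalue} of $S$ if $f\circ S=\zeta f$ for some nonzero $f\in L^2(\nu_0;\mathbb C)$.

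\begin{thm}\label{th:conv}
Suppose that some orbit is bounded. Then every orbit converges to a cycle under each of the following conditions:
\begin{enumerate}[(a)]
\item some cycle has a holonomy with no eigenvalue other than $1$;
\item $N\le2$;
\item for some $i$ we have $\F_i=\G+c\Ent$ with $c>0$ and $\G$ totally convex;
\item $d=1$, or all $\F_i$ are totally convex.
\end{enumerate}
If the $\F_i$ have a common minimizer, then (a) holds, and every orbit converges narrowly to a common minimizer.
\end{thm}

Condition (c) covers the relative entropy with respect to $e^{-V}dx$ for convex lsc $V$. Case (d) reduces to the Hilbert space theory and is included for completeness.

\begin{proof}
By Theorem \ref{th:main}, we have to show that $\T\bar\mu_0=\bar\mu_0$.

(a) We use \eqref{eq:rep} for the given cycle. Then $X_{kN}=S^k(X_0)$ almost surely. Let $U$ be the isometry $f\mapsto f\circ S$ of $L^2(\nu_0;\mathbb C)$. For $\omega\in\R^d$ put $f(x)=e^{\mathrm i\omega\cdot x}$ and $g(x)=\mathbb E[e^{\mathrm i\omega\cdot\xi}\mid X_0=x]$. Then
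\[
a_k\coloneqq\int f\,d(\T^k\bar\mu_0)=\int(U^kf)\,g\,d\nu_0\quad\text{for }k\ge0.
\]
Since $f$ is Lipschitz, $(a_k)_{k\in\mathbb Z}$ is almost periodic by Lemma \ref{l:ap}. Let $|\zeta|=1$ and $\zeta\ne1$. By von Neumann's mean ergodic theorem, $\frac1M\sum_{k=0}^{M-1}\zeta^{-k}U^kf$ converges to an element of $\ker(U-\zeta)=\{0\}$. Hence the Fourier--Bohr coefficient $\lim_M\frac1M\sum_{k=0}^{M-1}\zeta^{-k}a_k$ vanishes. An almost periodic sequence is determined by these coefficients, so $(a_k)$ is constant. Thus $\T\bar\mu_0$ and $\bar\mu_0$ have the same characteristic function.

A common minimizer gives a constant cycle with $S=\Id$. For this cycle $X_n=X_0$ in \eqref{eq:rep}, so $\bar\mu_n=\bar\mu_0$ for all $n$. Hence $\bar\mu_0\in\Fix\J_i=\argmin\F_i$ for every $i$.

(b) Adding the zero functional if necessary, we may assume $N=2$. For $n\ge2$ put
\[
E_n=2\tau_{n-1}\F_{n-1}(\bar\mu_{n-1})+2\tau_n\F_n(\bar\mu_n)+W_2^2(\bar\mu_{n-1},\bar\mu_n).
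\]
Inequality \eqref{eq:evi} for $\J_{n+1}=\J_{n-1}$ at $\bar\mu_n$, with $\sigma=\bar\mu_{n-1}$, reads $E_{n+1}+W_2^2(\bar\mu_{n+1},\bar\mu_{n-1})\le E_n$. By \eqref{eq:lower}, $(E_n)$ is bounded below. So $W_2(\bar\mu_{n+1},\bar\mu_{n-1})\to0$, and Lemma \ref{l:ap} applies.

(c) Apply Corollary \ref{c:entropy} to $\J_i$ and the pair $(X_{i-1},\xi)$ from \eqref{eq:rep}. It shows that $\xi$ is constant. Thus $(\bar\mu_n)$ is a translate of $(\nu_n)$ and is $N$-periodic.

(d) If all $\F_i$ are totally convex, define $\hat\F_i(Z)=\F_i(\law Z)$ on $L^2((0,1);\R^d)$. If $d=1$, use this formula for nondecreasing $Z$ and put $\hat\F_i=+\infty$ elsewhere. In both cases the $\hat\F_i$ are proper, lsc and convex. Their proximal mappings satisfy $\law(\hat\J_iZ)=\J_i(\law Z)$. In the first case this holds for all $Z$, because $\inf\{\|Z-Y\|:Y\sim\sigma\}=W_2(\law Z,\sigma)$ within this space, see also \cite[Proposition 5.4]{CSS}. In the second case it holds for nondecreasing $Z$, because passing to quantile functions is an isometry. The composition of the $\hat\J_i$ is an averaged operator with a bounded orbit. It therefore has a fixed point and is asymptotically regular \cite{BBR,BC11}. Hence $\T$ is asymptotically regular, and Lemma \ref{l:ap} applies.
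\end{proof}

For two functionals, the limit solves a minimization problem, as it does in Hadamard spaces \cite{Banert}. Taking indicator functions, we see that alternating projections find a pair of nearest points whenever there is one.

\begin{corollary}
Let $N=2$ and $E(\alpha,\beta)=2\tau_1\F_1(\alpha)+2\tau_2\F_2(\beta)+W_2^2(\alpha,\beta)$. The minimizers of $E$ are exactly the pairs $(\nu_1,\nu_2)$ coming from cycles. If $E$ has a minimizer, then for every orbit $(\mu_{2k+1},\mu_{2k+2})$ converges narrowly to one.
\end{corollary}

\begin{proof}
A minimizer of $E$ is a minimizer in each variable, so it comes from a cycle. Any two cycles $(\nu_n)$ and $(\bar\mu_n)$ are related by \eqref{eq:rep}. By Proposition \ref{p:rigid}(ii),
\[
E(\bar\mu_1,\bar\mu_2)-E(\nu_1,\nu_2)=2\langle X_0-X_2,\xi\rangle=0,
\]
since $\|X_0\|=\|X_2\|$ and $\|X_0+\xi\|=\|X_2+\xi\|$. So $E$ has the same value $E^*$ on all cycles. Suppose that a cycle exists, and let $(\alpha,\beta)$ be arbitrary. The orbit with $\mu_0=\beta$ minimizes $E$ alternately in its two variables, so $E(\mu_{2k+1},\mu_{2k+2})\le E(\alpha,\beta)$. It converges to a cycle by Theorem \ref{th:conv}(b), and Theorem \ref{th:lsc} gives $E^*\le E(\alpha,\beta)$.
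\end{proof}

The next theorem shows that bounded orbits converge to cycles for all admissible functionals only if $N\le2$ or $d=1$. Lytchak and Petrunin \cite{LP} found a failure of asymptotic regularity for three projections in a specially constructed Hadamard space. Here the space is given, and the failure is caused by a rearrangement of mass.

\begin{thm}\label{th:ex}
Let $N\ge3$, $d\ge2$ and $\theta\in(0,1)$. There are admissible functionals $\F_1,\dots,\F_N$, each Lipschitz on its domain, whose sum is proper and has a minimizer, with the following property. For every common step size $\tau>0$ there are measures $\rho_z$, indexed by $z\in\mathbb C$ with $|z|\le1/(8\pi)$, such that
\begin{equation}\label{eq:rot}
W_2(\rho_z,\rho_w)=\frac{\tau|z-w|}{\sqrt2},\qquad\T\rho_z=\rho_{e^{2\pi\mathrm i\theta}z}.
\end{equation}
For $\tau=1$, the same holds for the composition of the projections onto $N$ sets with admissible indicator functions.
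\end{thm}

Thus $\rho_0$ is a fixed point, while $(\T^k\rho_z)_k$ does not converge narrowly for any $z\ne0$. Every period $2,3,\dots$ occurs, and for irrational $\theta$ the iterates are dense in a circle.

\begin{proof}
We take $\F_i=0$ for $i>3$ and identify $\R^2$ with $\R^2\times\{0\}\subset\R^d$. Our functionals will be positively homogeneous of degree one under dilations of $\R^d$. Dilating by $\tau$, we may therefore assume $\tau=1$.

\emph{Step 1: two families of functionals.}
Equip $I=[0,2)$ with the uniform probability measure. For $v\in\R^d$, let $Q_\mu^v\in L^2(I)$ be the nondecreasing function whose law is that of $v\cdot x$ under $\mu$. For $h\in L^2(I)$ put $\G_{h,v}(\mu)=\langle h,Q_\mu^v\rangle$. This functional is Lipschitz.

If $h$ is nondecreasing, the rearrangement inequality gives
\[
\G_{h,v}(\mu)=\max\{\langle V,Y\rangle: V\sim\law(hv),\ Y\sim\mu\}.
\]
Gluing a maximizing $V$ to $Y=(1-t)A+tC$ shows that $\G_{h,v}$ is totally convex, hence admissible. We claim that its proximal mapping satisfies
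\begin{equation}\label{eq:proxG}
\J(\law(Z+hv))=\law(Z)\quad\text{if }Z\in L^2(I;\R^d)\text{ and }v\cdot Z\text{ is nondecreasing}.
\end{equation}
Indeed, let $V=hv$ and $\mu=\law(Z+V)$. For any $\sigma$, choose $Y\sim\sigma$ with $(Z+V,Y)$ optimal. Since $\G_{h,v}(\law Z)=\langle V,Z\rangle$, we get
\[
\Phi_\mu(\sigma)\ge2\langle V,Y\rangle+\|Z+V-Y\|^2=2\langle V,Z\rangle+\|V\|^2+\|Z-Y\|^2\ge\Phi_\mu(\law Z).
\]

For arbitrary $h\in L^2(I)$, let $\mathscr H_h$ equal $\G_{h,e_1}$ on the closed set of measures concentrated on $\R e_1$, and $+\infty$ elsewhere. Let $\sigma_0,\sigma_1$ be two such measures. Any base $\mu$ can be represented by a vector $B$ with $e_1\cdot B=Q^{e_1}_\mu(u)$, where $u$ is uniform on $I$. The pairs $(B,Q^{e_1}_{\sigma_j}(u)e_1)$ are optimal, and $\mathscr H_h$ is affine along the resulting generalized geodesic. So $\mathscr H_h$ is admissible. Its proximal mapping minimizes $2\langle h,Q\rangle+\|Q-Q_\mu^{e_1}\|^2$ over nondecreasing $Q$. Hence
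\begin{equation}\label{eq:proxH}
\J\mu=\law\big((Q_\mu^{e_1}-h)e_1\big)\quad\text{if }Q_\mu^{e_1}-h\text{ is nondecreasing}.
\end{equation}

\emph{Step 2: the construction.}
On $I$ define
\begin{align*}
\chi(u)&=\lfloor u+\theta\rfloor-\lfloor u\rfloor,& r(u)&=u+\theta-\chi(u),\\
p(u)&=u+\lfloor u\rfloor,& q(u)&=u+\lfloor u+\theta\rfloor+2\lfloor u\rfloor,
\end{align*}
and $\tilde p=p\circ r=p+\theta-\chi$. The map $r$ rotates each of the intervals $[0,1)$ and $[1,2)$ by $\theta$ and preserves the measure. The three functions
\begin{equation}\label{eq:mono}
q-p=\lfloor u+\theta\rfloor+\lfloor u\rfloor,\qquad q-\tilde p=2\lfloor u+\theta\rfloor-\theta,\qquad q+\tilde p-2p=2\lfloor u\rfloor+\theta
\end{equation}
are nondecreasing. With $v_1=(12,-3)$ and $v_2=(1,1)$, we set
\[
\F_1=\G_{q,v_1},\qquad\F_2=\G_{q-\tilde p,v_2},\qquad\F_3=\mathscr H_{p-13q}.
\]
For $\mu$ concentrated on $\R e_1$, the sum of the three values is $\langle\chi-\theta,Q_\mu^{e_1}\rangle$. This is nonnegative by Chebyshev's integral inequality, because on each unit interval $\chi-\theta$ is nondecreasing with mean zero. So $\delta_0$ minimizes the sum.

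\emph{Step 3: one sweep.}
For $|z|\le1/(8\pi)$ let
\[
f_z(u)=(-1)^{\lfloor u\rfloor}\operatorname{Re}\big(ze^{-2\pi\mathrm iu}\big).
\]
Both the derivative of $f_z$ and its jump at $u=1$ are at most $1/4$ in absolute value. Hence $p+cf_z$ is nondecreasing for $0\le c\le4$. With $z'=e^{2\pi\mathrm i\theta}z$ we have $f_{z'}\circ r=f_z$. Define
\[
Z_0=(13q+f_z,\,0),\qquad Z_1=(q+f_z,\,3q),\qquad Z_2=(\tilde p+f_z,\,2q+\tilde p),
\]
and $\rho_z=\law(Z_0)$. Since $13q+f_z$ is nondecreasing, $W_2(\rho_z,\rho_w)=\|f_z-f_w\|=|z-w|/\sqrt2$. Next,
\begin{align*}
Z_0&=Z_1+q\,v_1,& v_1\cdot Z_1&=3(q+4f_z),\\
Z_1&=Z_2+(q-\tilde p)\,v_2,& v_2\cdot Z_2&=2(q+\tilde p)+f_z.
\end{align*}
By \eqref{eq:mono}, both functions on the right are nondecreasing. So \eqref{eq:proxG} gives $\J_1\rho_z=\law(Z_1)$ and $\J_2\law(Z_1)=\law(Z_2)$. The first coordinate of $Z_2$ is $(p+f_{z'})\circ r$, whose nondecreasing rearrangement is $p+f_{z'}$. By \eqref{eq:proxH},
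\[
\J_3\law(Z_2)=\law\big((13q+f_{z'})e_1\big)=\rho_{z'}.
\]
This proves \eqref{eq:rot}.

\emph{Step 4: projections.}
For $h\in\{p,\tilde p,q\}$, the difference $h(u+1)-h(u)$ is constant on $[0,1)$. Since $f_z(u+1)=-f_z(u)$ and $\int_0^1f_z\,du=0$, it follows that $\langle h,f_z\rangle=0$. Hence the values $c_1=\F_1(\law Z_1)$, $c_2=\F_2(\law Z_2)$ and $c_3=\F_3(\rho_{z'})$ do not depend on $z$. The sets $C_i=\{\F_i\le c_i\}$ have admissible indicator functions. Whenever $\F_i(\J_i\mu)=c_i$, the definition of $\J_i$ shows that $\J_i\mu$ is the point of $C_i$ nearest to $\mu$. So the projections onto $C_1,C_2,C_3$ act on the above measures exactly as $\J_1,\J_2,\J_3$ do. For $i>3$ we take $C_i=\PP$.
\end{proof}

These oscillations disappear after an arbitrarily small relaxation. Indeed, Proposition \ref{p:firm} and Theorem \ref{th:KM} give the following result, whose hypothesis is clearly also necessary.

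\begin{corollary}\label{c:relaxed}
Let $N,d\ge1$ be arbitrary, and suppose that some orbit is bounded. Then, for every $\lambda\in(0,1)$ and $\rho_0\in\PP$, the iterates
\[
\rho_{k+1}=(1-\lambda)\rho_k+\lambda\,(\J_N\circ\dots\circ\J_1)\rho_k
\]
converge narrowly, and in $W_p$ for all $p<2$, to the initial point of a cycle.
\end{corollary}

\end{document}
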